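# EVEN GRADIENT SEMIGROUPS AT NEARLY INCREASING TIMES AND THE CRITICAL EXPONENTS IN THE GENERALIZED PASZKIEWICZ PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{S(t)\}$ be the gradient semigroup of an even convex function, acting on a closed convex subset $C$ of a real Hilbert space, and let $A$ be an inverse strongly monotone gradient of an even convex function. We study the viscosity process with its viscosity term removed,
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S(t_n)P_C(x_n-r_nAx_n),\qquad t_n\to\infty,$$
under the usual bounds on $\beta_n$ and $r_n$. It converges strongly if $t_k\le t_n$ whenever $k\le n-Kn^{2/3}$. For linear self-adjoint data the exponent can be raised to $3/4$, and no further. Behind this lies the generalized Paszkiewicz problem. For positive linear contractions $T_1\ge T_2\ge\cdots$, we prove that $T_{\sigma(n)}\cdots T_{\sigma(1)}$ converges strongly if $|\sigma(n)-n|=O(n^{3/4})$. We construct a divergent product in which $\sigma$ is a permutation with $|\sigma(n)-n|=O(n^{3/4}\log^5n)$. For proximal mappings of an increasing sequence of even convex functions vanishing at the origin, both statements hold with $2/3$ in place of $3/4$.

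*Mathematics Subject Classification.* 47H09, 47H20, 47J25, 47B65.

*Key words and phrases.* Nonexpansive semigroup, inverse strongly monotone mapping, product of positive contractions, proximal mapping, strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. For a nonexpansive semigroup $\{S(t):t\ge0\}$ on $C$, we write $F$ for its common fixed point set. The semigroup is *uniformly asymptotically regular* if, for each $t$, $S(t+s)x-S(s)x\to0$ as $s\to\infty$, uniformly on bounded sets. A mapping $A$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. The set $VI(C,A)$ consists of those $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

In 2000, Moudafi [11] obtained strong convergence of fixed point iterations by mixing in a strict contraction $f$. In 2008, Song and Xu [14] applied this viscosity method to uniformly asymptotically regular semigroups. In 2012, Zhang [15] used the process
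$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big[\alpha_nf(x_n)+(1-\alpha_n)S(t_n)P_C(x_n-r_nAx_n)\big]$$
to approximate a point of $F\cap VI(C,A)$ in norm. The only hypothesis on the times in that theorem is $t_n\to\infty$.

We ask when the viscosity term is needed, that is, when
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S(t_n)P_C(x_n-r_nAx_n),\qquad x_1\in C,\tag{1.1}$$
already converges strongly. Some further assumption is necessary, by Baillon's example [5] of a convex gradient flow that converges only weakly. The classical remedy is symmetry. Bruck [9] proved strong convergence for gradient flows of even convex functions. See [6] for odd mappings, [7] for a recent linear result, and [3] for flows of functions that vary monotonically in time.

The process (1.1) involves infinitely many operators, which in general do not commute. Take $C=H$, let $S(t)$ be linear and self-adjoint, and let $I-r_nA$ be an orthogonal projection $P$. Then (1.1) is governed by the positive contractions $PS(t)P$, which decrease as $t$ increases.

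Paszkiewicz conjectured that $T_n\cdots T_1$ converges strongly whenever $T_1\ge T_2\ge\cdots$ are positive contractions, that is, self-adjoint operators with $0\le T_n\le I$. In 2024, Ando, Miyamoto and Ozawa [2] proved this. They also considered a generalized conjecture, concerning $T_{\sigma(n)}\cdots T_{\sigma(1)}$ with $\sigma(n)\to\infty$, and verified it in special cases. This generalization corresponds to the hypothesis $t_n\to\infty$ of [15]. For comparison, products formed from finitely many orthogonal projections always converge weakly [1]. They converge strongly in quasi-periodic order [13], but not in every order [10, 12].

In this paper we disprove the generalized conjecture and find the critical power of disorder. We say that a real sequence $\{t_n\}$ has *lag* $O(h(n))$ if there is $K>0$ such that
$$t_k\le t_n\qquad\text{whenever }1\le k\le n-Kh(n).$$
Nondecreasing sequences have lag $O(1)$. If $h$ is nondecreasing and positive for $n\ge 2$, then $|\sigma(n)-n|=O(h(n))$ implies that $\{\sigma(n)\}$ has lag $O(h(n))$. We prove the following.

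* For decreasing sequences of positive contractions, lag $O(n^\theta)$ guarantees strong convergence if and only if $\theta\le3/4$.
* For proximal mappings of increasing sequences of even convex functions vanishing at $0$, it does so if and only if $\theta\le2/3$.
* Under the usual bounds on $\beta_n$ and $r_n$, the process (1.1) has critical exponent $3/4$ for linear self-adjoint data. For gradients of even convex functions, it converges strongly under lag $O(n^{2/3})$.

For the nonlinear process (1.1) itself, these results only place the critical exponent in $[2/3,3/4]$.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ independent of the running indices, and $a\asymp b$ if $a\lesssim b\lesssim a$.

Let $\mathcal E$ be the class of even, convex, lower semicontinuous functions $\varphi:H\to[0,\infty]$ with $\varphi(0)=0$. The proximal mapping $J_\varphi=(I+\partial\varphi)^{-1}$ is nonexpansive and fixes $0$. The point $y=J_\varphi x$ satisfies
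$$\|y-z\|^2\le\|x-z\|^2+2\varphi(z)-2\varphi(y),\qquad\forall z\in H.\tag{2.1}$$

The *gradient semigroup* of $\varphi$ is the nonexpansive semigroup generated by $-\partial\varphi$ on $\overline{\operatorname{dom}\varphi}$. Its common fixed points are the zeros of $\varphi$. Along an orbit $u(s)=S(s)x$, the value $\varphi(u(s))$ is nonincreasing, and for almost every $s>0$,
$$\tfrac12\tfrac{d}{ds}\|u(s)-z\|^2\le\varphi(z)-\varphi(u(s)),\qquad\|u'(s)\|\le\|x\|/s$$
(see [8, Chapter III]). Hence the semigroup is uniformly asymptotically regular, and for $t>0$ the point $y=S(t)x$ satisfies (2.1) with $t\varphi$ in place of $\varphi$.

Suppose that $\varphi\in\mathcal E$ and (2.1) holds, and put $\varepsilon=\|x\|^2-\|y\|^2$. Then
$$2\varphi(y)\le\varepsilon,\qquad2|\langle x-y,z\rangle|\le\varepsilon+2\varphi(z),\qquad\|x-y\|^2\le3\varepsilon.\tag{2.2}$$
The first two inequalities are (2.1) at $0$ and at $\pm z$. The third follows from them, because $\|x-y\|^2=\varepsilon-2\langle x-y,y\rangle$. This use of evenness goes back to Bruck [9].

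The first lemma yields all our convergence results. Estimates of displacement by loss of norm, like (2.4) below, were used for projections by Sakai [13].

**Lemma 2.1.** *Let $\{x_n\},\{w_n\}\subset H$ and $\{t_n\}\subset\mathbb R$, and put $v_n=x_n-x_{n+1}$. Let $\{d_n\}$ be summable, with*
$$0\le\|x_n\|^2-\|x_{n+1}\|^2\le d_n,\qquad\|v_n\|^2\le d_n,\qquad\|w_n-x_n\|^2\le d_n.\tag{2.3}$$
*Suppose that one of the following holds:*

*(a) $|\langle v_k,w_m\rangle|\le\sqrt{d_kd_m}$ whenever $t_k\le t_m$, and $\{t_n\}$ has lag $O(n^{3/4})$;*

*(b) $|\langle v_k,w_m\rangle|\le d_k+d_m$ whenever $t_k\le t_m$, and $\{t_n\}$ has lag $O(n^{2/3})$.*

*Then $\{x_n\}$ converges strongly.*

*Proof.* Put $\gamma=1/3$ in case (a) and $\gamma=1/2$ in case (b). The lag exponent is then $\theta=1/(1+\gamma)$. We first show that, for every interval $\mathcal I$ of $N$ integers,
$$\max_{j,l\in\mathcal I}\|x_j-x_l\|^2\lesssim N^\gamma D,\qquad\text{where }D=\sum_{k\in\mathcal I}d_k.\tag{2.4}$$

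Let $R=\lceil N^\gamma\rceil$, and let $Z\subset\mathcal I$ consist of $R$ indices with the largest values of $t_k$. Choose $m\in Z$ with $d_m\le D/R$, and put $\Delta=\max_{j\in\mathcal I}\|x_j-x_m\|$. The identity
$$\|x_j-x_m\|^2=\|x_j\|^2-\|x_m\|^2-2\langle x_j-x_m,x_m\rangle\tag{2.5}$$
and (2.3) give
$$\Delta^2\le D+2\Delta\sqrt D+2\sum_{k\in\mathcal I}|\langle v_k,w_m\rangle|.$$
Since $2\langle v_k,x_k\rangle=\|x_k\|^2-\|x_{k+1}\|^2+\|v_k\|^2$, we have $|\langle v_k,x_k\rangle|\le d_k$. Also $\|w_m-x_k\|\le\Delta+\sqrt D$ for $k\in\mathcal I$. Therefore
$$\sum_{k\in Z}|\langle v_k,w_m\rangle|\le D+\sqrt{RD}\,(\Delta+\sqrt D).$$
For $k\in\mathcal I\setminus Z$ we have $t_k\le t_m$. These indices contribute at most $D\sqrt{N/R}$ in case (a), and at most $D+DN/R$ in case (b). Both bounds are at most $2RD$. Thus $\Delta^2\le9RD+4\Delta\sqrt{RD}$, which proves (2.4).

Now put $s_n=\sum_{k\ge n}d_k$ and $L=\lceil K(2n)^\theta\rceil$, where $K$ is the lag constant. For large $n$, the interval $[n,2n)$ contains at least $n/(4L)$ disjoint intervals of length $2L$. On one of them, say $[a,a+2L)$, the sum of the $d_k$ is at most $4Ls_n/n$. Choose $m\in[a+L,a+2L)$ with $d_m\le4s_n/n$. By (2.3) and (2.4),
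$$\|x_a-w_m\|^2\lesssim L^{1+\gamma}s_n/n\lesssim s_n.$$

Every $k<a$ satisfies $k\le m-Km^\theta$, so $t_k\le t_m$. Hence, in both cases and for every $j\le n$,
$$|\langle x_j-x_a,w_m\rangle|\le\sum_{k=j}^{a-1}(d_k+d_m)\le s_j+8s_n\le9s_j.$$
Using (2.5) with $a$ in place of $m$, we obtain
$$\|x_j-x_a\|^2\le19s_j+2\|x_j-x_a\|\,\|x_a-w_m\|,$$
so $\|x_j-x_a\|^2\lesssim s_j$. This also applies with $j=n$. Therefore $\|x_j-x_n\|^2\lesssim s_j$ for all large $n$ and all $j\le n$, and $\{x_n\}$ is a Cauchy sequence. □

The remaining lemmas are used for the counterexamples. The next one lets us prescribe a path and conclude that the true orbit stays close to it.

**Lemma 2.2.** *Let $\varphi\in\mathcal E$, $v\in H$ and $c\ge0$ satisfy $|\langle v,z\rangle|\le\varphi(z)+c$ for all $z$. Then, for all $x,y\in H$,*
$$\|J_\varphi x-(y-v)\|^2\le\|x-y\|^2+4\varphi(y)+4c+\|v\|^2.$$

*Proof.* The left side equals $\|J_\varphi x-y\|^2+2\langle v,J_\varphi x\rangle-2\langle v,y\rangle+\|v\|^2$. Apply (2.1) to the first term and the hypothesis to the next two. The terms containing $\varphi(J_\varphi x)$ cancel. □

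The following construction uses a weighted trigonometric system, in the spirit of Babenko's conditional bases [4].

**Lemma 2.3.** *For each even $n\ge4$ there are unit vectors $q_0,\dots,q_n$ with $q_n=-q_0$, and vectors $\zeta_0,\dots,\zeta_{n-1}$, in an $n$-dimensional real Hilbert space, with the following properties. Writing $h_k=q_k-q_{k+1}$, we have*
$$\|h_k\|+\|\zeta_k\|\lesssim\frac{(\log n)^{3/2}}n$$
*with an absolute constant, and*
$$\langle\zeta_k,q_m+q_0\rangle=\begin{cases}\langle h_k,q_m\rangle,&0\le m\le k,\\0,&k<m\le n.\end{cases}\tag{2.6}$$

*Proof.* Let $j$ range over $1,3,\dots,n-1$, and put $\omega_j=e^{i\pi j/n}$. In $\mathbb C^{n/2}$, regarded as a real Hilbert space, define
$$q_k=\Big(\frac{\omega_j^k}{n\sqrt j\,(1-\omega_j)}\Big)_j,\qquad\text{so that}\qquad h_k=\Big(\frac{\omega_j^k}{n\sqrt j}\Big)_j.$$
Then $q_n=-q_0$, and the $q_k$ have a common norm, which is at least $1/\pi$. It suffices to construct the $\zeta_k$ for these vectors and then divide all vectors by that norm.

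We have $\langle h_k,h_l\rangle=n^{-2}\kappa(\pi(k-l)/n)$, where $\kappa(t)=\sum_j j^{-1}\cos jt$. Here $|\kappa|\le\kappa(0)\lesssim\log n$. Moreover, $\kappa$ is monotone on $[0,\pi]$, because $\kappa'(t)=-\sin^2(nt/2)/\sin t$ on $(0,\pi)$.

Fix $k$. Define $G(l)=\langle h_k,h_l\rangle$ for $0\le l<k$, $G(k)=\|h_k\|^2/2$, and $G(l)=0$ for all other integers $l$. By monotonicity of $\kappa$, the total variation $V$ of $G$ is at most $5\kappa(0)/n^2$. Put
$$\zeta_k=\Big(2\sqrt j\sum_lG(l)\omega_j^l\Big)_j.$$
Summation by parts gives $|\sum_lG(l)\omega_j^l|\le V/|1-\omega_j|\le Vn/(2j)$. Hence $\|\zeta_k\|^2\le25\kappa(0)^3/n^2$. Also $\|h_k\|^2=\kappa(0)/n^2$, so the norm bounds hold.

For integers $|r|<n$, the sum $\sum_j\cos(\pi jr/n)$ equals $n/2$ if $r=0$ and vanishes otherwise. Thus $\langle\zeta_k,h_l\rangle=G(l)$ for $0\le l<n$, and
$$\langle\zeta_k,q_m+q_0\rangle=\langle\zeta_k,q_m-q_n\rangle=\sum_{l\ge m}G(l).$$
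This is zero for $m>k$. For $m\le k$ it equals $\langle h_k,q_m-q_k\rangle+\|h_k\|^2/2$, which is $\langle h_k,q_m\rangle$ because $\|q_k\|=\|q_{k+1}\|$. □

The next lemma is the main geometric step. It joins two orthogonal vectors by short moves whose directions come from only two chains of subspaces, one of which is orthogonal to both endpoints.

**Lemma 2.4.** *There is an absolute constant $c_0\ge1$ with the following property. Let $n\ge4$ be even and $\delta=c_0(\log n)^{3/2}/n$. In some finite-dimensional Hilbert space there are orthonormal vectors $e,e'$, unit vectors $y_l,y_l'$ and subspaces $X_l,Y_l$, for $1\le l\le Q$ with $Q\asymp n\log n$, such that:*

*(i) $y_1=e$, $y_Q'=e'$ and $\sum_{l<Q}\|y_l'-y_{l+1}\|\lesssim1/n$;*

*(ii) $y_l-y_l'=\xi_l+\eta_l$, where $\xi_l\in X_l$, $\eta_l\in Y_l$ and $\|\xi_l\|,\|\eta_l\|\le\delta$;*

*(iii) each of $X_l,Y_l$ is orthogonal to at least one of $y_l,y_l'$;*

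*(iv) each of the families $\{X_l\}$ and $\{Y_l\}$ is totally ordered by inclusion, and every $Y_l$ is orthogonal to $e$ and $e'$.*

*The implied constants are absolute.*

*Proof.* We construct two polygonal paths whose ends almost meet, and then replace each edge by a copy of the arc in Lemma 2.3.

*The two paths.* Let $s=\lceil\log_2n\rceil$. Consider the graph on $\{1,\dots,2s\}$ with edges
$$(2i-1,2i)\quad(1\le i\le s),\qquad(2i,2i+3)\quad(1\le i\le s-2).$$
It consists of the paths $1,2,5,6,9,\dots$ and $3,4,7,8,11,\dots$. Their last vertices are $2s-2$ and $2s$, in some order. An edge $(a,b)$, always written with $a<b$, is determined by $a$ and also by $b$.

Put $\rho_1=\rho_3=1$, $\rho_{2i}=2^{-i}$ for $1\le i\le s$, and $\rho_{2i+3}=2^{-i}$ for $1\le i\le s-2$. Thus $\rho_m^2\asymp2^{-m}$. For orthonormal $u_0,\dots,u_{2s}$, define the unit vectors
$$p_m=\chi_mu_0+\rho_mu_m,\qquad\chi_m=\sqrt{1-\rho_m^2}.$$
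Set $e=p_1=u_1$ and $e'=p_3=u_3$. Note that $\|p_{2s-2}-p_{2s}\|\lesssim1/n$.

For an edge $(a,b)$ define
$$\xi=\sum_{m=1}^a\frac{\langle p_a-p_b,p_m\rangle}{\rho_m}\,u_m,\qquad\eta=p_a-p_b-\xi.$$
Each numerator is $O(2^{-a})$, so $\|\xi\|+\|\eta\|\lesssim1$. We claim that
$$\xi\perp p_m\quad(m>a),\qquad\eta\perp p_m\quad(m<b),\qquad\eta\perp e,e'.\tag{2.7}$$
The first assertion, and the second for $m\le a$, follow from the definition. If $a<m<b$, the edge has the form $(2i,2i+3)$. Then $\chi_a=\chi_b$, so $\langle\eta,p_m\rangle=(\chi_a-\chi_b)\chi_m=0$. The third assertion follows from the second, except that $\eta\perp e'$ must be checked for the edge $(1,2)$. For that edge, $\eta\in\operatorname{span}\{u_0,u_1,u_2\}$.

*Subdivision of an edge.* Give each edge its own $(n-1)$-dimensional space $E_{ab}$, orthogonal to all $u_m$ and to the spaces of the other edges. Let $\lambda=\|p_a-p_b\|/2\le1$. Let $W$ be $\lambda$ times a linear isometry from the space of Lemma 2.3 onto $\mathbb R(p_a-p_b)\oplus E_{ab}$, chosen so that $Wq_0=(p_a-p_b)/2$. With $\mu_k=\langle\zeta_k,q_0\rangle/2$, put
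$$y_k^{ab}=\frac{p_a+p_b}2+Wq_k,\qquad\xi_k^{ab}=W\zeta_k+\mu_k(\xi-\eta),\qquad\eta_k^{ab}=Wh_k-\xi_k^{ab}.$$
The vector $p_a+p_b$ is orthogonal to the range of $W$. Hence the $y_k^{ab}$ are unit vectors, running from $p_a$ to $p_b$. We have $y_k^{ab}-y_{k+1}^{ab}=\xi_k^{ab}+\eta_k^{ab}$, and both summands have norm at most $\delta$ if $c_0$ is large enough.

By (2.7), $\langle\xi-\eta,p_a\rangle=\langle\xi-\eta,p_b\rangle=2\lambda^2$. Consequently
$$\langle\xi_k^{ab},y_m^{ab}\rangle=\lambda^2\langle\zeta_k,q_m+q_0\rangle,\qquad\langle Wh_k,y_m^{ab}\rangle=\lambda^2\langle h_k,q_m\rangle.$$
It follows from (2.6) that
$$\xi_k^{ab}\perp y_m^{ab}\quad(m>k),\qquad\eta_k^{ab}\perp y_m^{ab}\quad(m\le k).\tag{2.8}$$
Taking $m=0$ in (2.6) gives $\langle h_k,q_0\rangle=4\mu_k$. Modulo $E_{ab}$, therefore, $W\zeta_k$ equals $\mu_k(\xi+\eta)$ and $Wh_k$ equals $2\mu_k(\xi+\eta)$. Hence
$$\xi_k^{ab}\in\mathbb R\xi+E_{ab},\qquad\eta_k^{ab}\in\mathbb R\eta+E_{ab},\qquad y_k^{ab}\in\operatorname{span}\{p_a,p_b\}+E_{ab}.\tag{2.9}$$

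*The two chains.* Using the lexicographic order, define
$$X_k^{ab}=\operatorname{span}\{\xi_{k'}^{a'b'}:(a',k')\le(a,k)\},\qquad Y_k^{ab}=\operatorname{span}\{\eta_{k'}^{a'b'}:(b',k')\ge(b,k)\}.$$
Each family is totally ordered by inclusion. We have $X_k^{ab}\perp y_{k+1}^{ab}$ and $Y_k^{ab}\perp y_k^{ab}$. For generators from the same edge this is (2.8), and for the other generators it follows from (2.7) and (2.9). These two formulas also give $Y_k^{ab}\perp e,e'$.

Finally, list the moves between consecutive points $y_k^{ab}$, first forwards along the path that starts at $1$, and then backwards along the path that starts at $3$. On the backward path, change the signs of $\xi_k^{ab}$ and $\eta_k^{ab}$. This gives $Q=(2s-2)n$ moves. The only gap between consecutive moves is the one between $p_{2s-2}$ and $p_{2s}$. □

## 3. Main results

**Theorem 3.1.** *Let $\sigma:\mathbb N\to\mathbb N$ satisfy $\sigma(n)\to\infty$.*

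*(i) Let $T_1\ge T_2\ge\cdots$ be positive contractions on $H$. If $\sigma$ has lag $O(n^{3/4})$, then $T_{\sigma(n)}\cdots T_{\sigma(1)}$ converges strongly to the orthogonal projection onto $\bigcap_j\ker(I-T_j)$.*

*(ii) Let $\varphi_1\le\varphi_2\le\cdots$ belong to $\mathcal E$. If $\sigma$ has lag $O(n^{2/3})$, then every sequence $x_{n+1}=J_{\varphi_{\sigma(n)}}x_n$ converges strongly to a common zero of the $\varphi_j$.*

*Proof.* (i) Let $x_{n+1}=T_{\sigma(n)}x_n$, $B_n=I-T_{\sigma(n)}$ and $d_n=\|x_n\|^2-\|x_{n+1}\|^2$. Since $B_n^2\le B_n$,
$$\|B_nx_n\|^2\le\langle B_nx_n,x_n\rangle\le d_n.$$
In particular the $d_n$ are nonnegative and summable. If $\sigma(k)\le\sigma(m)$, then $B_k\le B_m$, and
$$|\langle B_kx_k,x_m\rangle|^2\le\langle B_kx_k,x_k\rangle\langle B_kx_m,x_m\rangle\le d_kd_m.$$
Lemma 2.1(a), with $w_n=x_n$, gives a strong limit $x^*$. For fixed $j$ and large $n$ we have $\langle(I-T_j)x_n,x_n\rangle\le d_n$, so $T_jx^*=x^*$. Every increment $B_nx_n$ is orthogonal to $\bigcap_j\ker(I-T_j)$. Hence $x^*$ is the projection of $x_1$ onto that subspace.

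(ii) Put $w_n=x_{n+1}$ and $d_n=3(\|x_n\|^2-\|x_{n+1}\|^2)$. By (2.2), condition (2.3) holds. For $\sigma(k)\le\sigma(m)$, (2.2) also gives
$$|\langle x_k-x_{k+1},w_m\rangle|\le d_k+\varphi_{\sigma(k)}(w_m)\le d_k+\varphi_{\sigma(m)}(w_m)\le d_k+d_m.$$
Lemma 2.1(b) gives a strong limit $x^*$. Since $\varphi_j(w_n)\le d_n$ for large $n$, lower semicontinuity yields $\varphi_j(x^*)=0$. □

**Theorem 3.2.** *Let $H$ be separable and infinite-dimensional.*

*(i) There are positive contractions $T_1\ge T_2\ge\cdots\ge\frac12I$ and a permutation $\sigma$ of $\mathbb N$ with $|\sigma(k)-k|=O(k^{3/4}\log^5k)$ such that some orbit $x_{k+1}=T_{\sigma(k)}x_k$ does not converge strongly.*

*(ii) There are continuous functions $\varphi_1\le\varphi_2\le\cdots$ in $\mathcal E$ and a permutation $\sigma$ with $|\sigma(k)-k|=O(k^{2/3}\log^5k)$ such that some orbit $x_{k+1}=J_{\varphi_{\sigma(k)}}x_k$ does not converge strongly.*

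*In both cases there is an orthonormal sequence $\{e_i\}$ such that the orbit starts at $e_1$ and comes within distance $1/2$ of every $e_i$.*

*Proof.* As in [10, 12], the orbit is built in stages, and stage $i$ carries it from near $e_i$ to near $e_{i+1}$. The additional task is to fit all the functions used into one increasing sequence.

*The stages.* Let $n_i=2\lceil\Lambda i\log^6(i+2)\rceil$, where $\Lambda\ge3$ will be chosen later. Then $n_{i+1}\asymp n_i$, uniformly in $\Lambda$. Apply Lemma 2.4 with $n=n_i$, and denote its parameters by $\delta_i$ and $Q_i$. Realize the construction in
$$H_i=\operatorname{span}\{e_i,e_{i+1}\}\oplus K_i,\qquad e=e_i,\quad e'=e_{i+1}.$$
Here the $e_i$ are orthonormal, and the finite-dimensional spaces $K_i$ are orthogonal to each other and to all $e_j$.

For odd $i$, call the chain $\{X_l\}$ *fast* and the chain $\{Y_l\}$ *slow*. For even $i$, exchange these names. Put $M_i=n_i^2$ in case (i) and $M_i=n_i$ in case (ii).

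We divide each move from $y_l$ to $y_l'$ in stage $i$ into one fast step followed by $M_i$ slow steps. A step has a subspace $Z$ and a vector $u\in Z$, namely $(X_l,\xi_l)$ or $(Y_l,\eta_l)$ according to its chain. It moves a *reference point* from $y$ to $y-v$ and carries a function $\psi$, as follows.

| Step | $v$ | $\psi(z)$ |
|---|---|---|
| fast | $u$ | $\lVert P_Zz\rVert^2/8$ |
| slow, case (i) | $u/M_i$ | $\lVert P_Zz\rVert^2/(8M_i)$ |
| slow, case (ii) | $u/M_i$ | $\delta_i\lVert P_Zz\rVert/M_i$ |

After the move, the reference point is reset from $y_l'$ to $y_{l+1}$. Number all steps $k=1,2,\dots$ in the order in which they are performed.

During a move, the reference point $y$ lies in $H_i$, within $2\delta_i$ of both $y_l$ and $y_l'$. Thus $\|P_Zy\|\le2\delta_i$ by Lemma 2.4(iii). Let $c=2\delta_i^2$ for a fast step and $c=2\delta_i^2/M_i$ for a slow step. Since $|\langle u,z\rangle|\le\delta_i\|P_Zz\|$, every step satisfies
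$$|\langle v,z\rangle|\le\psi(z)+c\quad(z\in H),\qquad\psi(y)\le c,\qquad\|v\|^2\le c.\tag{3.1}$$

*The increasing sequence.* Let $\mathcal F_i$ and $\mathcal S_i$ be the groups of fast and slow steps of stage $i$. Sort each group so that its subspaces increase, breaking ties arbitrarily. Its functions $\psi$ then increase as well. Write $\Psi_{\mathcal G}$ for the largest function of a group $\mathcal G$. List the groups in the order
$$\mathcal S_1;\quad\mathcal S_3,\mathcal S_2,\mathcal F_2,\mathcal F_1;\quad\dots;\quad\mathcal S_{2j+1},\mathcal S_{2j},\mathcal F_{2j},\mathcal F_{2j-1};\quad\dots\tag{3.2}$$
Let $\sigma(k)$ be the position of step $k$ in the resulting list of all steps. If step $k$ carries the function $\psi$, define
$$\varphi_{\sigma(k)}=\psi+\sum_{\mathcal G}\Psi_{\mathcal G},\tag{3.3}$$
where the finite sum runs over the groups that precede its own group in (3.2). Then $\sigma$ is a permutation, and $\varphi_1\le\varphi_2\le\cdots$ are continuous functions in $\mathcal E$.

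We estimate the sum in (3.3) at the reference point $y\in H_i$ of the step. A group of stage $j$ contributes nothing if $|j-i|\ge2$, because then $H_j\perp H_i$. It also contributes nothing if $j\ne i$ and it belongs to the $Y$-chain, because those subspaces lie in $K_j$. The remaining possibilities are these.

| Group of the step | Other groups that may be nonzero at $y$ | Those preceding it in (3.2) |
|---|---|---|
| $\mathcal S_i$, $i$ odd | $\mathcal F_i,\ \mathcal S_{i\pm1}$ | none |
| $\mathcal S_i$, $i$ even | $\mathcal F_i,\ \mathcal F_{i\pm1}$ | none |
| $\mathcal F_i$, $i$ even | $\mathcal S_i,\ \mathcal F_{i\pm1}$ | $\mathcal S_i$ |
| $\mathcal F_i$, $i$ odd | $\mathcal S_i,\ \mathcal S_{i\pm1}$ | $\mathcal S_i,\ \mathcal S_{i\pm1}$ |

So the sum vanishes at every slow step. At a fast step, $y$ is a unit vector and at most three slow groups $\mathcal S_j$ contribute, with $|j-i|\le1$. Each contributes at most $1/n_j^2$ in case (i) and at most $\delta_j/n_j$ in case (ii). Both quantities are $O(\delta_i^2)$. Together with (3.1), this gives $\varphi_{\sigma(k)}(y)\lesssim c$ at every step.

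*The orbit.* Let $x_1=e_1$ and $x_{k+1}=J_{\varphi_{\sigma(k)}}x_k$, so that $\|x_k\|\le1$. Since $\varphi_{\sigma(k)}\ge\psi$, Lemma 2.2 and (3.1) show that each step increases the squared distance between the orbit and the reference point by at most $O(c)$. A whole move therefore increases it by at most $O(\delta_i^2)$. A reset between the unit vectors $y_l'$ and $y_{l+1}$ increases it by at most $2\|y_l'-y_{l+1}\|$.

At all times, the squared distance is thus at most an absolute constant times
$$\sum_i\Big(Q_i\delta_i^2+\frac1{n_i}\Big)\lesssim\sum_i\frac{\log^4n_i}{n_i}\lesssim\frac{\log^4\Lambda}{\Lambda}\sum_i\frac1{i\log^2(i+2)}.$$
Fix $\Lambda$ so large that the squared distance never exceeds $1/4$. At the start of stage $i$ the orbit is then within $1/2$ of $e_i$. As $\|e_i-e_j\|=\sqrt2$ for $i\ne j$, it does not converge strongly.

*The displacement.* Stage $i$ has $N_i=Q_i(M_i+1)$ steps. In (3.2), the groups of stage $i$ precede those of stage $j$ whenever $j\ge i+3$. For a step $k$ of stage $i\ge2$, it follows that
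$$|\sigma(k)-k|\le\sum_{|j-i|\le2}N_j\lesssim N_i.$$
In case (i), $N_i\asymp i^3\log^{19}i$ and $k\asymp i^4\log^{19}i$, so $N_i\asymp k^{3/4}\log^{19/4}k$. In case (ii), $N_i\asymp i^2\log^{13}i$ and $k\asymp i^3\log^{13}i$, so $N_i\asymp k^{2/3}\log^{13/3}k$. This proves the bounds on $\sigma$, and completes (ii).

In case (i), $\varphi_m(z)=\frac12\langle B_mz,z\rangle$ for positive operators $B_1\le B_2\le\cdots$. Moreover,
$$\varphi_m(z)\le\frac14\sum_i\|P_{H_i}z\|^2\le\frac12\|z\|^2,$$
so $B_m\le I$. Hence the operators $T_m=J_{\varphi_m}=(I+B_m)^{-1}$ decrease and satisfy $\frac12I\le T_m\le I$. □

We now return to the process (1.1).

**Theorem 3.3.** *Let $\varphi\in\mathcal E$, let $C=\overline{\operatorname{dom}\varphi}$, and let $\{S(t)\}$ be the gradient semigroup of $\varphi$. Let $g\in\mathcal E$ be finite and differentiable, with $A=\nabla g$ being $\alpha$-inverse strongly monotone. Let $\{x_n\}$ be generated by (1.1), where*
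$$0<t_n\to\infty,\qquad\beta_n\ge0,\qquad\sup_n\beta_n<1,\qquad0<\inf_nr_n\le\sup_nr_n<2\alpha.$$

*(i) If $\{t_n\}$ has lag $O(n^{2/3})$, then $\{x_n\}$ converges strongly to a point of $F\cap VI(C,A)$.*

*(ii) Suppose that $C=H$, that $A$ is a bounded positive operator, and that $S(t)=e^{-tB}$ with $B$ positive and self-adjoint, possibly unbounded. Then lag $O(n^{3/4})$ suffices.*

*(iii) There are data as in (ii), with $B$ bounded, $A$ an orthogonal projection, $r_n=1$, $\beta_n=1/2$, and $t_n\to\infty$ of lag $O(n^{3/4}\log^5n)$, for which $\{x_n\}$ does not converge strongly.*

*Proof.* (i) Put
$$y_n=P_C(x_n-r_nAx_n),\quad w_n=S(t_n)y_n,\quad\nu_n=x_n-r_nAx_n-y_n,\quad\varepsilon_n=\|x_n\|^2-\|w_n\|^2.$$
The vector $\nu_n$ is normal to $C$ at $y_n$, and $C=-C$. Hence
$$|\langle\nu_n,z\rangle|\le\langle\nu_n,y_n\rangle,\qquad\forall z\in C.\tag{3.4}$$
Since $A0=0$, we have $\alpha\|Ax_n\|^2\le\langle Ax_n,x_n\rangle$. Therefore
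$$\begin{aligned}\|x_n\|^2-\|y_n\|^2&=2\langle\nu_n,y_n\rangle+\|\nu_n\|^2+2r_n\langle Ax_n,x_n\rangle-r_n^2\|Ax_n\|^2\\&\ge2\langle\nu_n,y_n\rangle+\|\nu_n\|^2+r_n(2-r_n/\alpha)\langle Ax_n,x_n\rangle.\end{aligned}$$
Apply (2.2) to the passage from $y_n$ to $w_n$, with the function $t_n\varphi$. Together with the last estimate, this shows that $\|w_n\|\le\|y_n\|\le\|x_n\|$ and
$$\langle\nu_n,y_n\rangle+\langle Ax_n,x_n\rangle+\|Ax_n\|^2+\|x_n-w_n\|^2+t_n\varphi(w_n)\lesssim\varepsilon_n.\tag{3.5}$$
Because $g(x_n)\le\langle Ax_n,x_n\rangle$ and $A$ is $1/\alpha$-Lipschitz, we also have
$$g(w_n)\le g(x_n)+\langle Ax_n,w_n-x_n\rangle+\frac1{2\alpha}\|w_n-x_n\|^2\lesssim\varepsilon_n.\tag{3.6}$$
The identity
$$\|x_n\|^2-\|x_{n+1}\|^2=(1-\beta_n)\varepsilon_n+\beta_n(1-\beta_n)\|x_n-w_n\|^2$$
shows that $\sum\varepsilon_n<\infty$. With (3.5), it also shows that (2.3) holds when $d_n$ is a large enough constant multiple of $\varepsilon_n$.

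Next,
$$x_k-x_{k+1}=(1-\beta_k)\big(r_kAx_k+\nu_k+(y_k-w_k)\big).$$
Convexity and evenness of $g$ give $|\langle Ax_k,z\rangle|\le\langle Ax_k,x_k\rangle+g(z)$. Combining this with (2.2), (3.4) and (3.5), we get
$$|\langle x_k-x_{k+1},z\rangle|\lesssim\varepsilon_k+g(z)+t_k\varphi(z),\qquad\forall z\in C.\tag{3.7}$$
If $t_k\le t_m$ and $z=w_m$, the right side is $O(\varepsilon_k+\varepsilon_m)$ by (3.5) and (3.6). Lemma 2.1(b) gives a strong limit $x^*\in C$. Since $w_n\to x^*$, the same two estimates and lower semicontinuity give $\varphi(x^*)=g(x^*)=0$. Thus $x^*\in F\cap VI(C,A)$.

(ii) Now $\varphi$ and $g$ are homogeneous of degree two. For $t_k\le t_m$ and $\lambda>0$, taking $z=\lambda w_m$ in (3.7) gives
$$|\langle x_k-x_{k+1},w_m\rangle|\lesssim\lambda^{-1}\varepsilon_k+\lambda\varepsilon_m.$$
The infimum of the right side over $\lambda$ is $2\sqrt{\varepsilon_k\varepsilon_m}$. So Lemma 2.1(a) applies, and the limit is identified as before.

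(iii) Take $T_m$, $\sigma$ and $\{e_i\}$ from Theorem 3.2(i), on a space $H_0$. Put $R_0=I$, $R_m=2T_m-I$ and $D_j=R_{j-1}-R_j$, and let $D_\infty$ be the strong limit of the $R_m$. The operators $D_j$, $j\in\mathbb N\cup\{\infty\}$, are positive and sum strongly to $I$. Hence $Vx=(D_j^{1/2}x)_j$ defines an isometry of $H_0$ into
$$H=\bigoplus_{j\in\mathbb N\cup\{\infty\}}H_0.$$
Let $E_m$ be the projection onto the coordinates $j>m$, including $j=\infty$. Then $V^*E_mV=R_m$.

Let $B$ multiply the $j$th coordinate by $10^{-j^2}$, and the coordinate $\infty$ by $0$. For $S(t)=e^{-tB}$ and $\tau_m=10^{m^2+m}$ we have
$$\|S(\tau_m)-E_m\|\le\max\{e^{-10^m},10^{-m-1}\}\le10^{-m}.$$
Take $A=I-VV^*$, which is $1$-inverse strongly monotone, and put $t_n=\tau_{\sigma(n)}$ and $x_1=Ve_1$. Then $t_n\to\infty$, and $\{t_n\}$ has the same lag as $\sigma$. With $r_n=1$ and $\beta_n=1/2$, (1.1) gives
$$V^*x_{n+1}=\tfrac12\big(I+V^*S(t_n)V\big)V^*x_n.$$
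The operator on the right is a contraction within $\frac12 10^{-\sigma(n)}$ of $T_{\sigma(n)}$ in norm, and these errors sum to $1/18$. Therefore $\{V^*x_n\}$ comes within $1/2+1/18<\sqrt2/2$ of every $e_i$. It does not converge strongly, and neither does $\{x_n\}$. □

**Remark 3.4.** The data in Theorem 3.3(iii) satisfy all the hypotheses of [15, Theorem 3.1] on the semigroup, on $A$, and on $\beta_n$, $r_n$ and $t_n$. So the viscosity term in that theorem cannot be omitted, even for linear self-adjoint data. By Theorem 3.3(ii), the same data give strong convergence without it once the times are put in increasing order.
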